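\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\Ls}{\Lambda^{*}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Pbb}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Geometric Bounds on the Aloha Stability Region\\ under Arbitrary Arrival Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary conditions for the stability of finite-user slotted Aloha usually refer to one contention probability vector, while the known geometric bounds concern the inner bound $\Lambda$ and not the stability region. We give two closed-form inequalities satisfied by every stabilizable rate vector. They hold for any number of users and any exogenous arrival process obeying the strong law of large numbers, with stability required from every initial state. The first shows that the ball and ellipsoid outer bounds proposed by Xie and Weber for $\Lambda$ contain the stability region itself, which therefore lies in $(e/2)\Lambda$. The second replaces $e/2$ by a factor tending to one as the largest rate tends to zero. Synchronized periodic sources show that its error term is sharp: with $n$ equal rates, the supremum of the stable total rate over all arrival processes is $1/e+(\ln n)/(2en)+O(1/n)$. The union of the stability regions over all arrival processes has volume $\exp((1/2+o(1))\ln^2 n)$ times that of $\Lambda$. For three users we determine this union up to its boundary.
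\end{abstract}

\section{Introduction}
\label{sec:1}

This paper asks what the arrival rates alone can tell us about the stability of slotted Aloha with $n$ buffered users on a collision channel. Whenever its queue is non-empty, user $i$ transmits with probability $p_i$, and it succeeds if nobody else transmits. Given a traffic model, such as independent Bernoulli arrivals, the stability region $\Lambda_A$ consists of the rate vectors $\xbf$ that some control $\pbf\in[0,1]^n$ stabilizes. Tsybakov and Mikhailov \cite{TM} found this region for $n=2$. For larger $n$, Szpankowski's exact conditions \cite{Szp} involve joint queue statistics that are unknown in general, and the explicit bounds of \cite{RE,LE99,KM} are stated for a fixed control.

The standard substitute for $\Lambda_A$ is
\begin{equation}
\Lambda=\Big\{\xbf\ge\mathbf 0:\ \exists\,\pbf\in[0,1]^n:\ x_i\le p_i\prod_{j\ne i}(1-p_j),\ i\in[n]\Big\},
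\end{equation}
the capacity region of the collision channel without feedback \cite{MM}. Its interior is stabilizable under all stationary ergodic traffic, and it has long been conjectured that $\Lambda_A$ and $\Lambda$ agree up to the boundary \cite{TM,RE,LE06}. Anantharam \cite{Ana} proved this for one correlated arrival process. Bordenave, McDonald and Prouti\`ere \cite{BMP} proved an asymptotic version, without a rate of convergence, for independent Markov-modulated users in finitely many classes with contention probabilities of order $1/n$.

Xie and Weber \cite{XW} pointed out that the literature lacks tests of the form
\begin{equation}
\label{eq:test}
g(\xbf)\le 0\ \Rightarrow\ \xbf\notin\Lambda_A
\end{equation}
with an explicit $g$ that does not involve the control. They conjectured ball and ellipsoid bounds on $\Lambda$, and such bounds were established in \cite{XWW}. An outer bound on an inner bound, however, does not certify instability. To our knowledge, the only control-free tests available for general $n$ and general traffic are $\sum_i x_i\le1$ and the two-user condition applied to each pair.

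We obtain tests of the form \eqref{eq:test} by studying the set
\begin{equation}
\boxed{\ \Ls\equiv\{\xbf:\ \text{some arrival process with rates $\xbf$ is stabilized by some control}\}.\ }
\end{equation}
Here an arrival process need only be exogenous and obey the strong law of large numbers, and stability means that the queue lengths are bounded in probability from every initial state. Every traffic model has $\Lambda_A\subseteq\Ls$, and no smaller set has this property. Write $s=\sum_i x_i$ and $\xi=\max_i x_i$, and let $\|\cdot\|$ be the Euclidean norm. We prove that for $n\ge2$ every non-zero $\xbf\in\Ls$ satisfies
\begin{align}
(1-s)^2&\ge\frac{n}{n-1}\big(s^2-\|\xbf\|^2\big),\label{eq:par}\\
s&\le\frac1e+\xi\Big(\frac12\ln\frac1\xi+2\Big).\label{eq:log}
\end{align}
It follows that $\Lambda$ approximates the stability region within a factor $e/2<1.36$ for all $n$, and within a factor $1+O(\xi\ln(1/\xi))$ as $\xi\to0$. The logarithm in \eqref{eq:log} and its coefficient $1/2$ cannot be improved.

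In \S\ref{sec:2} we state the model and prove two bounds for a fixed control. The first is an inequality of Luo and Ephremides \cite{LE99}, which we extend to arbitrary traffic. In \S\ref{sec:3} we eliminate the control, obtain \eqref{eq:par}, and deduce the outer bounds of \cite{XW} for $\Ls$. Next, \S\ref{sec:4} develops a way to prove stability under periodic traffic and uses it to determine $\Ls$ for three users. Then \S\ref{sec:5} contains our main result, the bound \eqref{eq:log} together with a matching inner bound. In \S\ref{sec:6} we compare the volumes of $\Ls$ and $\Lambda$, and \S\ref{sec:7} concludes. The inner bounds use sources that share a clock. We do not settle whether $\Lambda_A=\Lambda$ for independent Bernoulli arrivals.

\section{Preliminary bounds for a fixed control}
\label{sec:2}

Let $A_i(t)$ be the number of packets arriving to user $i$ in slot $t=0,1,\dots$. The arrival process \emph{has rates} $\xbf$ if $t^{-1}\sum_{v<t}A_i(v)\to x_i$ almost surely for each $i$. It need not be stationary, and its components may be dependent. The contention decisions are independent Bernoulli($p_i$) coins $Y_i(t)$, independent of the arrival process. With $B_i(t)=1\{Q_i(t)>0\}$, the queue lengths obey
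\begin{equation}
\label{eq:dyn}
Q_i(t+1)=\Big(Q_i(t)-Y_i(t)\prod_{j\ne i}\big(1-Y_j(t)B_j(t)\big)\Big)^+ +A_i(t).
\end{equation}
The system is \emph{stable} if $\lim_{K\to\infty}\sup_t\Pbb(Q_i(t)>K)=0$ for each $i$ and each initial state. Requiring every initial state excludes, for example, round-robin arrivals with $\pbf=\mathbf 1$, which never recover from a collision.

The right side of \eqref{eq:dyn} is nondecreasing in all queue lengths and arrivals. Deleting packets therefore preserves stability, so $\Ls$ is coordinate convex, and users of rate zero may be discarded. Since at most one packet leaves per slot, $s\le1$ on $\Ls$.

Let $D_i(t)$ indicate a success of user $i$ in slot $t$. Given the queue lengths, the probabilities of such a success and of an idle slot are
\[
\sigma_i(t)=p_iB_i(t)\prod_{j\ne i}(1-p_jB_j(t)),\qquad \pi(t)=\prod_j(1-p_jB_j(t)).
\]
Define the odds $r_i=p_i/(1-p_i)$ and $L_i=\ln(1+r_i)=-\ln(1-p_i)$, both infinite if $p_i=1$. If $p_i<1$ then $\sigma_i=r_iB_i\pi$. By the strong law for martingales with bounded increments,
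\begin{equation}
\label{eq:mart}
\sum_{v<t}\big(D_i(v)-\sigma_i(v)\big)=o(t)\quad\text{almost surely.}
\end{equation}

The ordering and the inequality in the next lemma are due to Luo and Ephremides \cite{LE99} for Bernoulli arrivals, and the use of dummy packets goes back to \cite{TM,RE}. We replace stationary distributions by a record-time argument on a single sample path.

\begin{lemma}
\label{lem:rank}
Suppose $\pbf$ stabilizes an arrival process with positive rates $\xbf$. Number the users so that $u_i=x_i/r_i$ is nondecreasing, and put $X_k=\sum_{j\le k}x_j$ and $\theta_k=\prod_{j\ge k}(1-p_j)$, with $X_0=0$ and $\theta_{n+1}=1$. Then
\begin{equation}
\label{eq:rank}
0<u_k\le\theta_k-X_{k-1},\qquad 2\le k\le n .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Stability forces every $p_i>0$. At most one $p_i$ equals one, since two such users block each other forever once both have packets. Thus $u_k>0$ for $k\ge2$.

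Fix $k\ge2$. Consider the modified system in which users $j<k$ start empty and users $j\ge k$ have $B_j\equiv1$, sending dummy packets as needed. Relation \eqref{eq:mart} holds in this system too. Let $F(t)=\sum_{v<t}\pi(v)$. We claim that
\begin{equation}
\label{eq:limsup}
\limsup_{t\to\infty}F(t)/t\ge u_k\quad\text{almost surely.}
\end{equation}
For $j\ge k$ we have $\sigma_j=x_j\pi/u_j\le x_j\pi/u_k$. So on the event that the inequality in \eqref{eq:limsup} fails, each sum $\sum_{v<t}(A_j(v)-D_j(v))$, $j\ge k$, tends to infinity. If this event has positive probability, there is an integer $K$ such that, with positive probability, all these sums tend to infinity and always exceed $-K$. In that case the original system, started with $K$ packets at each $j\ge k$ and none elsewhere, makes exactly the same transmissions as the modified system. Its queues $j\ge k$ tend to infinity, contradicting stability.

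Fix a sample path of the modified system satisfying \eqref{eq:mart}, \eqref{eq:limsup} and the strong law for the arrivals. Let $0<\alpha<u_k$. Since $F(t)-\alpha t$ is unbounded above, there are infinitely many record times $t$, at which
\begin{equation}
\label{eq:rec}
F(t)-F(v)>\alpha(t-v)\quad\text{for all }0\le v<t .
\end{equation}
We show that along these times
\begin{equation}
\label{eq:small}
Q_j(t)\le x_j(1-\alpha/u_k)t+o(t),\qquad j<k.
\end{equation}
Suppose $p_j<1$ and $Q_j(t)>0$, and let $v<t$ be the last time with $Q_j(v)=0$. In slots $v+1,\dots,t-1$ we have $\sigma_j=x_j\pi/u_j\ge x_j\pi/u_k$. Hence
\[
Q_j(t)\le x_j(t-v)-\frac{x_j}{u_k}\big(F(t)-F(v+1)\big)+o(t),
\]
with the error uniform in $v\le t$, and \eqref{eq:rec} gives \eqref{eq:small}. If $p_j=1$, then \eqref{eq:rec} gives $\pi(t-1)>0$. So $Q_j(t-1)=0$ and $Q_j(t)=A_j(t-1)=o(t)$.

By \eqref{eq:mart} and \eqref{eq:small}, $\sum_{v<t}\sigma_j(v)\ge(\alpha/u_k)x_jt-o(t)$ for $j<k$ along the record times. Also $F(t)\ge\alpha t$. In every slot $\pi+\sum_{j<k}\sigma_j\le\theta_k$, because the terms on the left are probabilities of disjoint events on which users $k,\dots,n$ are silent. Averaging over the first $t$ slots and passing to the limit gives $\alpha+(\alpha/u_k)X_{k-1}\le\theta_k$. Let $\alpha\uparrow u_k$.
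\end{IEEEproof}

Define $\phi(L)=L/(e^L-1)$, with $\phi(0)=1$ and $\phi(\infty)=0$. We will use the elementary bounds
\begin{equation}
\label{eq:phi}
\max\{1-L/2,\ e^{-L}\}\le\phi(L)\le1 .
\end{equation}
The lower bounds follow from $\phi(L)+L/2=(L/2)\coth(L/2)\ge1$ and $L\ge1-e^{-L}$.

\begin{lemma}
\label{lem:weight}
If $\pbf$ stabilizes an arrival process with rates $\xbf$, then $\sum_j\phi(L_j)x_j\le1/e$.
\end{lemma}

\begin{IEEEproof}
In a slot with $\pi>0$,
\[
\sum_j\phi(L_j)\sigma_j=\pi\sum_{j:B_j=1}L_j=\pi\ln(1/\pi)\le1/e .
\]
In a slot with $\pi=0$ the left side vanishes. By \eqref{eq:mart}, almost surely $\liminf_t t^{-1}\sum_j\phi(L_j)Q_j(t)\ge\sum_j\phi(L_j)x_j-1/e$. Stability forces the right side to be nonpositive.
\end{IEEEproof}

\section{Ellipsoid outer bounds on $\Ls$}
\label{sec:3}

The inequalities \eqref{eq:rank} depend on the control and on the ordering it induces. Both can be removed by a telescoping sum.

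\begin{theorem}
\label{thm:par}
For $n\ge2$, every $\xbf\in\Ls$ satisfies \eqref{eq:par}.
\end{theorem}

\begin{IEEEproof}
The claim is trivial if at most one rate is positive. Since $n/(n-1)$ decreases in $n$, we may discard users of rate zero and apply Lemma~\ref{lem:rank}. Put $w_0=0$ and $w_k=\theta_{k+1}-X_k$ for $k\in[n]$, so that $w_n=1-s$. For $k\ge2$ we have $w_{k-1}\ge u_k>0$, and therefore
\[
w_k-w_{k-1}=r_k\theta_k-x_k=x_k\Big(\frac{\theta_k}{u_k}-1\Big)\ge x_k\Big(\frac{\theta_k}{w_{k-1}}-1\Big)=\frac{x_kX_{k-1}}{w_{k-1}} .
\]
Summing and applying the Cauchy--Schwarz inequality,
\[
s^2-\|\xbf\|^2=2\sum_{k=1}^n x_kX_{k-1}\le2\sum_{k=1}^n w_{k-1}(w_k-w_{k-1})
=w_n^2-\sum_{k=1}^n(w_k-w_{k-1})^2\le\Big(1-\frac1n\Big)w_n^2 .
\]
\end{IEEEproof}

For $n=2$ and $s\le1$, \eqref{eq:par} is the exact condition $\sqrt{x_1}+\sqrt{x_2}\le1$ of \cite{TM}. For general $n$ its boundary is a paraboloid, the limit as $c\to\infty$ of the outer ellipsoids of \cite{XW}. For $c>1/n$, that ellipsoid $\mathcal E_O(c)$ has center $c\mathbf 1$, squared semi-axis $(nc-1)c$ along $\mathbf 1$, and squared semi-axis $(n-1)c$ in every orthogonal direction.

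\begin{corollary}
\label{cor:ell}
For $n\ge2$, the set $\Ls$ is disjoint from the interior of $\mathcal E_O(c)$ for every $c>1/n$. In particular, $\|\xbf-\mathbf 1\|\ge\sqrt{n-1}$ on $\Ls$.
\end{corollary}

\begin{IEEEproof}
The interior is $\{E_c<1\}$, where
\[
E_c(\xbf)=\frac{(s-nc)^2}{n(nc-1)c}+\frac{\|\xbf\|^2-s^2/n}{(n-1)c}.
\]
Expanding gives
\[
nc\,\big(E_c(\xbf)-1\big)=\frac{(1-s)^2}{nc-1}+\Big[(1-s)^2-\frac n{n-1}\big(s^2-\|\xbf\|^2\big)\Big],
\]
which is nonnegative by Theorem~\ref{thm:par}. The ball is the case $c=1$.
\end{IEEEproof}

To compare $\Ls$ with $\Lambda$ we use the easy half of the polynomial test of \cite{XWW}: for $\delta,\gamma>0$,
\begin{equation}
\label{eq:root}
\prod_j(1+x_j\delta)\le\gamma\delta\ \Rightarrow\ \xbf\in\gamma\Lambda .
\end{equation}
Indeed, the control with odds $r_j=x_j\delta$ has $p_i\prod_{j\ne i}(1-p_j)\ge x_i/\gamma$. Taking $\delta=1/s$ shows that $\xbf\in es\,\Lambda$ for every non-zero $\xbf\ge\mathbf 0$.

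\begin{corollary}
\label{cor:const}
For every $n\ge2$, $\Ls\subseteq(e/2)\Lambda$.
\end{corollary}

\begin{IEEEproof}
Let $\xbf\in\Ls$ and $\rho=\|\xbf\|\le s\le1$. If $\rho\in\{0,1\}$, then $\xbf$ is zero or a coordinate unit vector and lies in $\Lambda$. Otherwise put $\delta=2/(1-\rho)$. The function $(z-\ln(1+z))/z^2=\int_0^1 v(1+zv)^{-1}dv$ is decreasing, and $x_j\le\rho$. Hence
\[
\sum_j\big(x_j\delta-\ln(1+x_j\delta)\big)\ge\rho\delta-\ln(1+\rho\delta).
\]
The ball bound of Corollary~\ref{cor:ell} says that $s-\rho\le(1-\rho)^2/2$. Therefore
\[
\frac1\delta\prod_j(1+x_j\delta)\le\Big(\rho+\frac1\delta\Big)e^{(s-\rho)\delta}\le\frac{1+\rho}{2}\,e^{1-\rho}\le\frac e2 ,
\]
and \eqref{eq:root} applies.
\end{IEEEproof}

\section{Stabilizing controls for periodic traffic}
\label{sec:4}

We now turn to inner bounds on $\Ls$. Periodic batches can be timed so that users seldom collide, but the system must also reach this regime from any backlog. The next lemma proves that it does, by shrinking the users' busy periods one user at a time.

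Fix a control and let $\Tbb=\mathbb R/\mathbb Z$. A \emph{pattern} gives each user $i$ finitely many batches $(\omega_0,y)$, with distinct phases $\omega_0\in\Tbb$ and positive weights $y$ summing to $x_i$. For a frame length $N$, slot $t$ has phase $t/N$ modulo one. For each integer $f$, the batch $(\omega_0,y)$ makes $\lceil yN\rceil$ packets available at the start of slot $\lceil N(\omega_0+f)\rceil$. The resulting rates are at least $\xbf$, and independent thinning makes them equal to $\xbf$. So $\xbf\in\Ls$ if this traffic is stable for some $N$. A uniformly random time shift makes the traffic stationary and ergodic without affecting the arguments below.

Extend the coins to all $t\in\mathbb Z$. An \emph{envelope} for user $i$ is a $\{0,1\}$-valued process $\bar B_i$ with two properties:
\begin{itemize}
\item $\bar B_i(t)$ is a function of the coins before slot $t$, and this dependence commutes with shifts by $N$ slots;
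\item from every initial state, almost surely $B_i(t)\le\bar B_i(t)$ for all large $t$.
\end{itemize}
Let $I\subseteq\Tbb$ be a finite union of half-open arcs. User $i$ is \emph{confined} to $I$ if for all large $N$ it has an envelope that, with probability tending to one as $N\to\infty$, vanishes in all slots of a given frame whose phase is outside $I$. The envelope $\bar B_i\equiv1$ confines every user to $\Tbb$.

\begin{lemma}
\label{lem:conf}
Suppose each user $j\ne i$ is confined to a set $I_j$, and let
\[
\mu_i(\omega)=p_i\prod_{j\ne i}\big(1-p_j1\{\omega\in I_j\}\big).
\]
Suppose each batch $(\omega_0,y)$ of user $i$ is assigned an arc $J=[\omega_0,\omega_0+d)$, $0<d\le1$, such that these arcs are disjoint and $\int_J\mu_i>y$. Then user $i$ is confined to the union of these arcs. Moreover, for all large $N$, $Q_i$ is bounded in probability from every initial state.
\end{lemma}

\begin{IEEEproof}
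Put $\bar S(t)=Y_i(t)\prod_{j\ne i}(1-Y_j(t)\bar B_j(t))$. Eventually this is a lower bound on the service offered to queue $i$ in \eqref{eq:dyn}. Choose $\epsilon>0$ with $\int_J\mu_i>y+2\epsilon$ for every batch. Divide time into frames of $N$ slots, each beginning with the same batch of user $i$. Call a frame \emph{good} if, for each of its batches, the sum of $\bar S$ over the assigned arc is at least $\lceil yN\rceil+\epsilon N$.

With probability tending to one, throughout a frame,
\[
\bar S(t)\ge Y_i(t)\prod_{j\ne i}\big(1-Y_j(t)1\{t/N\in I_j\}\big).
\]
The variables on the right are independent, with means $\mu_i(t/N)$. By the weak law of large numbers, the probability $\beta_N$ that a frame is not good tends to zero.

For large $N$, the mean of $\sum\bar S$ over a frame therefore exceeds the number of arrivals per frame. The process $\bar S$ is stationary and ergodic under shifts by $N$, being a function of independent coins. By Loynes' theorem \cite{Loy}, the recursion $\bar Q(t+1)=(\bar Q(t)-\bar S(t))^++A_i(t)$ has a finite solution that is stationary under these shifts and depends only on past coins. Every solution started from a finite value eventually coincides with it. By monotonicity, $Q_i(t)\le\bar Q(t)$ for all large $t$. Thus $Q_i$ is bounded in probability, and $1\{\bar Q>0\}$ is an envelope.

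Let $Z_f$ be the value of $\bar Q$ at the start of frame $f$, excluding the new batch. Then $Z_{f+1}\le(Z_f-\epsilon N)^+$ if the frame is good, and $Z_{f+1}\le Z_f+(x_i+1)N$ in any case. A stationary sequence with bounded increments has increments of mean zero, so
\[
\epsilon N\,\Pbb(\text{frame $f$ is good},\ Z_f\ge\epsilon N)\le(x_i+1)N\beta_N .
\]
Hence $\Pbb(Z_{f+1}>0)\le\beta_N+(x_i+1)\beta_N/\epsilon\to0$. In a good frame with $Z_f=0$, each batch is cleared within its arc, so $\bar Q$ vanishes outside the arcs.
\end{IEEEproof}

To prove stability for large $N$, it now suffices to apply Lemma~\ref{lem:conf} finitely many times, and at least once to every user. For three users this matches the necessary conditions of Lemma~\ref{lem:rank}.

\begin{theorem}
\label{thm:three}
Let $n=3$ and let all rates be positive. If $\xbf\in\Ls$, then for some numbering of the users
\begin{equation}
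\label{eq:three}
x_3\le(1-\theta)\Big(1-\frac{x_1+x_2}{\theta}\Big),\qquad
\theta=\max\big\{\sqrt{x_1+x_2},\ (\sqrt{x_1}+\sqrt{x_2})^2\big\}.
\end{equation}
Conversely, if the inequality is strict for some numbering, then $\xbf\in\Ls$.
\end{theorem}

\begin{IEEEproof}
Write $a=x_1+x_2$ and $b=(\sqrt{x_1}+\sqrt{x_2})^2$. For necessity, use the numbering of Lemma~\ref{lem:rank}. The cases $k=2$ and $k=3$ of \eqref{eq:rank} give
\[
\theta_3\ge\frac{x_1}{1-p_2}+\frac{x_2}{p_2}\ge b,\qquad x_3\le(1-\theta_3)(1-a/\theta_3).
\]
The last expression is concave in $\theta_3$ and largest at $\sqrt a$. Maximizing it over $\theta_3\ge b$ gives \eqref{eq:three}.

Suppose now that the inequality is strict. Since $\theta\ge b>a$ and $x_3>0$, we have $\theta<1$. Increase $\theta$ slightly, so that $b<\theta<1$ and the inequality is still strict. Take
\[
p_1=\sqrt{x_1/b},\qquad p_2=\sqrt{x_2/b},\qquad p_3=1-\theta .
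\]
Then $p_1+p_2=1$ and $\theta p_i^2>x_i$ for $i=1,2$. Give users $1,2,3$ one batch each, at phases $0,p_1,0$. For $v\in[0,1]$ let
\[
I_1(v)=[0,\ p_1+vp_2),\qquad I_2(v)=[p_1,\ 1+vp_1).
\]
Both arcs equal $\Tbb$ at $v=1$, and their overlap has length $v$. If users $1$ and $2$ are confined to them and user $3$ to $\Tbb$, then
\[
\int_{I_1(v)}\mu_1=\theta p_1\big(p_1+vp_2-vp_2\big)=\theta p_1^2>x_1 ,
\]
and likewise for user $2$. The margins do not depend on $v$, and $\mu_i\le1$. So Lemma~\ref{lem:conf} lets us decrease $v$ by a fixed amount, and finitely many steps lead from $v=1$ to $v=0$.

At $v=0$ the arcs are disjoint and $\mu_i=\theta p_i$ on $I_i(0)$. For small $\epsilon>0$, the lemma then confines user $i\in\{1,2\}$ to an initial subarc of length $x_i/(\theta p_i)+\epsilon$. This gives $\int_\Tbb\mu_3=(1-\theta)(1-a/\theta-\epsilon)>x_3$, so the lemma applies to user $3$.
\end{IEEEproof}

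With three equal rates the supremum of the total rate on $\Ls$ is $1/2$, compared with $4/9$ on $\Lambda$. Thus \eqref{eq:par} is tight at $(1/6,1/6,1/6)$, and the factor $e/2$ in Corollary~\ref{cor:const} cannot be reduced below $9/8$.

\section{Inner and outer bounds for many users}
\label{sec:5}

Every vector with $s\le1/2$ satisfies \eqref{eq:par}, whereas the boundary of $\Lambda$ has $s\approx1/e$ when all rates are small. The next result closes this gap. Let $x_{(k)}$ denote the $k$th largest rate, with $x_{(k)}=0$ for $k>n$.

\begin{theorem}
\label{thm:many}
There is an absolute constant $C$ such that the following holds for every $n$ and every non-zero $\xbf\in[0,1]^n$, with $\xi=x_{(1)}$ and $\ell=\ln(1/\xi)$.
\begin{itemize}
\item[$i)$] If $\xbf\in\Ls$, then $s\le1/e+x_{(1)}(\ell/2+2)$.
\item[$ii)$] If $\ell\ge C$ and $s\le1/e+x_{(\lceil\ell^3\rceil)}(\ell/2-C)$, then $\xbf\in\Ls$.
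\end{itemize}
\end{theorem}

By Lemma~\ref{lem:weight}, a user can add about $x_jL_j/2$ to the total rate by contending aggressively. By Lemma~\ref{lem:rank}, recovery from a large backlog allows a total of about $\ell$ for the relevant $L_j$. The construction for part $ii)$ divides this allowance among a few users, and times the arrivals so that some other queues are empty while each of them is busy.

\begin{IEEEproof}[Proof of $i)$]
We may assume that all rates are positive and $\xi<1$. Take a stabilizing control and the numbering of Lemma~\ref{lem:rank}. For $\epsilon\in(0,1)$, let $k\in[n]$ be the smallest index with $\theta_{k+1}>\epsilon$. Either $k=1$ or $\theta_k\le\epsilon$, so \eqref{eq:rank} gives $X_{k-1}\le\epsilon$. Together with Lemma~\ref{lem:weight}, we have
\begin{equation}
\label{eq:split}
\sum_{j<k}x_j\le\epsilon,\qquad\sum_{j>k}L_j\le\ln\frac1\epsilon,\qquad\sum_{j>k}\phi(L_j)x_j\le\frac1e .
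\end{equation}
By \eqref{eq:phi}, $x_j\le\phi(L_j)x_j+\xi L_j/2$. Hence $s\le\epsilon+x_k+1/e+(\xi/2)\ln(1/\epsilon)$. Take $\epsilon=\xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of $ii)$]
Discard users of rate zero. We repeatedly use the fact that a non-empty set of users with positive odds summing to at most $R$ has $\prod(1-p_j)>e^{-R}$. If $s\le1/e$, take $r_j=x_j/s$ and one batch per user. Then $\mu_j>r_j/e\ge x_j$ with everyone confined to $\Tbb$, and Lemma~\ref{lem:conf} gives stability. So assume $s>1/e$. Below, $\ell$ is sufficiently large and all implied constants are absolute.

\emph{Loud users.} Put
\[
q_l=(l+1)^{-2/3},\qquad\Pi_l=\prod_{k\le l}(1-q_k),\qquad K=e\sum_{l\ge1}\Pi_l/q_l<\infty .
\]
Let $m$ be the largest integer with $\Pi_m\ge K\xi$. Since $\sum_lq_l^2<\infty$,
\begin{equation}
\label{eq:m}
\sum_{l\le m}q_l=\ell+O(1),\qquad\text{and hence } m\le\ell^3 .
\end{equation}
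Number the users by decreasing rate. Call users $1,\dots,m$ \emph{loud} and the rest \emph{quiet}, and set $p_l=q_l$ for $l\le m$. Choose disjoint arcs $W_1,\dots,W_m$ with
\[
|W_l|=\frac{e\,x_l\,\Pi_l}{q_l\,\Pi_m}.
\]
They fit in $\Tbb$ because their total length is at most $K\xi/\Pi_m\le1$. Loud user $l$ has one batch, at the start of $W_l$. Let $J_l$ be the initial subarc of $W_l$ of length $ex_l/q_l$. Put $\eta_l=|J_1|+\dots+|J_l|$ and $\eta_0=0$. Then $\eta_m=O(\xi\ell^5)$.

\emph{Quiet users.} For $l\in[m]$, let $\Hmc_l$ be the shortest initial segment of the list of quiet users with
\[
e\sum_{j\in\Hmc_l}x_j\ge\ln(1+q_l).
\]
It exists and omits some quiet user, since $e\sum_{j>m}x_j\ge1-em\xi>\ln2+e\xi$. Let $\Hmc_0$ contain all quiet users and let $\Hmc_{m+1}=\emptyset$. Then $\Hmc_0\supseteq\Hmc_1\supseteq\dots\supseteq\Hmc_{m+1}$.

A user $j\in\Hmc_l\setminus\Hmc_{l+1}$, $0\le l\le m$, gets odds $r_j=ex_j/(1-\eta_l)$. It has one batch at the start of each maximal arc $J$ of $\Tbb\setminus(J_1\cup\dots\cup J_l)$, with weight $r_j|J|/e$. For $l=0$ the only arc is $[0,1)$. These weights sum to $x_j$.

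\emph{The total odds.} Let $R_l=\sum_{j\in\Hmc_l}r_j$. For $l\in[m]$,
\begin{equation}
\label{eq:Rl}
\ln(1+q_l)\le R_l\le\frac{\ln(1+q_l)+e\xi}{1-\eta_m}=\ln(1+q_l)+O(\xi\ell^5).
\end{equation}
Summing the identities $r_j=ex_j+r_j\eta_l$ over the quiet users gives
\[
R_0=e\sum_{j>m}x_j+\sum_{l=1}^mR_l|J_l|=e\Big(s-\sum_{l=1}^mx_l\big(1-R_l/q_l\big)\Big).
\]
By \eqref{eq:Rl} and $\ln(1+q)\le q-q^2/2+q^3/3$,
\[
1-R_l/q_l\ge q_l/2-q_l^2/3-O(\xi\ell^7)>0 .
\]
By \eqref{eq:m}, it follows that $\sum_{l\le m}x_l(1-R_l/q_l)\ge x_{(\lceil\ell^3\rceil)}(\ell/2-C)$ for a suitable $C$. The hypothesis on $s$ therefore gives $R_0\le1$.

\emph{Confining the loud users.} Start with everyone confined to $\Tbb$, and take $l=1,\dots,m$ in turn. The earlier loud users are already confined to their own arcs, so $\mu_l>q_l\Pi_m/(e\Pi_l)$ on $W_l$. Lemma~\ref{lem:conf} confines user $l$ to $W_l$. Once this is done for all $l$, we have $\mu_l>q_l/e$ on $W_l$, and the lemma confines user $l$ to $J_l$.

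\emph{Confining the quiet users.} For $l=m,m-1,\dots,0$ in turn, we perform two steps:
\begin{itemize}
\item[(a)] confine each user in $\Hmc_l\setminus\Hmc_{l+1}$ to $\Tbb\setminus(J_1\cup\dots\cup J_l)$;
\item[(b)] if $l\ge1$, confine loud user $l$ to the initial fraction $e^{-R_l}$ of $J_l$.
\end{itemize}
To justify (a), let $j\in\Hmc_l\setminus\Hmc_{l+1}$. Outside $J_1\cup\dots\cup J_m$ we have $\mu_j>r_j/e$. For $k>l$, the earlier steps have excluded all of $\Hmc_k$ from $J_k$ and confined loud user $k$ to a fraction $e^{-R_k}$ of it. So the average of $\mu_j$ over $J_k$ exceeds
\[
r_j\,e^{R_k-1}\big(1-q_ke^{-R_k}\big)=\frac{r_j}{e}\big(e^{R_k}-q_k\big)\ge\frac{r_j}{e},
\]
by \eqref{eq:Rl}. Each arc $J$ of user $j$ either contains or misses each $J_k$. Hence $\int_J\mu_j>r_j|J|/e$, and Lemma~\ref{lem:conf} applies.

After (a), all of $\Hmc_l$ is excluded from $J_l$, so $\mu_l>q_le^{R_l-1}$ there. Its integral over a fraction $e^{-R_l}$ of $J_l$ exceeds $x_l$, which justifies (b). The lemma has now been applied to every user, so the system is stable for large $N$.
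\end{IEEEproof}

\begin{corollary}
\label{cor:equal}
Every non-zero $\xbf\in\Ls$ lies in $\gamma\Lambda$ for $\gamma=1+e\xi(\frac12\ln(1/\xi)+2)$. The equal-rate capacity $s_n^*=\sup\{s:(s/n)\mathbf 1\in\Ls\}$ satisfies
\begin{equation}
s_n^*=\frac1e+\frac{\ln n}{2en}+O\Big(\frac1n\Big).
\end{equation}
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:many} and $\xbf\in es\,\Lambda$. For equal rates with $1/e\le s\le1$ we have $\ell=\ln n+O(1)$, and $x_{(1)}=x_{(\lceil\ell^3\rceil)}=s/n$ for large $n$. Both parts of the theorem then take the form $s\le1/e+(s/n)(\frac12\ln n+O(1))$. Solve for $s$.
\end{IEEEproof}

The corresponding value on $\Lambda$ is $(1-1/n)^{n-1}=1/e+O(1/n)$. By Lemma~\ref{lem:weight} and \eqref{eq:phi}, controls with all $p_i=O(1/n)$ also give $s\le1/e+O(1/n)$. The logarithmic term therefore does not appear in the scaling used in \cite{BMP}.

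\section{Volume of the set $\Ls$}
\label{sec:6}

Volume is the measure by which \cite{XW,XWW} compare their bounds. Being coordinate convex, $\Ls$ is Lebesgue measurable.

\begin{theorem}
\label{thm:vol}
As $n\to\infty$,
\begin{equation}
\ln\frac{\vol(\Ls)}{\vol(\Lambda)}=\frac12\ln^2n+O(\ln n\,\ln\ln n).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{The volume of $\Lambda$.} By \cite{XW,XWW},
\[
\vol(\Lambda)=\int_{\pbf\ge\mathbf 0,\ \sum p_i\le1}\ \prod_i(1-p_i)^{n-2}\Big(1-\sum_ip_i\Big)d\pbf .
\]
With $z=\sum_ip_i$, the product is at most $e^{2-nz}$. Therefore
\[
\vol(\Lambda)\le\frac{e^2}{(n-1)!}\int_0^1(1-z)z^{n-1}e^{-nz}dz=\frac{e^{2-n}}{n!}.
\]
Also $\Lambda$ contains the simplex $\{s\le1/e\}$, of volume $e^{-n}/n!$. By Stirling's formula, $\ln\vol(\Lambda)=-n\ln n+O(\ln n)$.

\emph{Upper bound.} Put $\lambda=en$ and $\tau=(\ln n)/\lambda$, and define
\[
G(x)=\inf_{L\ge0}\big\{x\phi(L)+\tau L/2\big\}\le x .
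\]
By \eqref{eq:split} with $\epsilon=1/n$, each positive $\xbf\in\Ls$ has an index $k$ such that
\begin{equation}
\label{eq:G}
\lambda\sum_{j\ne k}G(x_j)\le\lambda\Big(\frac1n+\frac1e+\frac\tau2\ln n\Big)=e+n+\frac12\ln^2n .
\end{equation}
The function $G$ is nondecreasing, and the two lower bounds in \eqref{eq:phi} give $G(x)\ge\min\{x,\tau\}$ and $G(x)\ge(\tau/2)\ln(2ex/\tau)$. In particular, $G(x)\ge\tau+(\tau/2)\ln(x/(2\tau))$. For $\ln n\ge4$ we obtain
\[
\int_0^\infty e^{-\lambda G(x)}dx\le\frac1\lambda+\frac1n\Big(\tau+\int_{2\tau}^\infty\Big(\frac{x}{2\tau}\Big)^{-(\ln n)/2}dx\Big)\le\frac1\lambda\Big(1+\frac{3\ln n}{n}\Big).
\]
Bound the indicator of \eqref{eq:G} by the exponential of its right side minus its left side. Integrating, with $x_k\in[0,1]$, and summing over $k$ gives
\[
\vol(\Ls)\le n\,e^{e+n+\frac12\ln^2n}\,\lambda^{-(n-1)}\,n^3=\exp\Big(-n\ln n+\frac12\ln^2n+O(\ln n)\Big).
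\]

\emph{Lower bound.} Let $\mathbf U$ be uniform on the probability vectors in $\mathbb R^n$, and let $s^*(\mathbf U)=\sup\{s:s\mathbf U\in\Ls\}$. Then $\vol(\Ls)=\mathbb E[s^*(\mathbf U)^n]/n!$.

Represent $\mathbf U$ as $n$ independent standard exponential variables divided by their sum. With probability tending to one, the sum is within $n^{2/3}$ of $n$ and the maximum is below $\frac32\ln n$. The number of variables exceeding $\ln n-4\ln\ln n$ is binomial with mean $\ln^4n$. So, with probability tending to one,
\[
U_{(1)}\le\frac{2\ln n}{n},\qquad U_{(\lceil2\ln^3n\rceil)}\ge\frac{\ln n-5\ln\ln n}{n}.
\]
On this event, a vector $\xbf=s\mathbf U$ with $1/e\le s\le1$ has $\ln n-\ln\ln n-1\le\ell\le\ln n+1$, and hence $\ell^3\le2\ln^3n$ for large $n$. Part $ii)$ of Theorem~\ref{thm:many} now yields
\[
s^*(\mathbf U)\ge\frac1e\Big(1+\frac{\frac12\ln^2n-O(\ln n\,\ln\ln n)}{n}\Big).
\]
Raise this to the $n$th power and compare with $\vol(\Lambda)\le e^{2-n}/n!$.
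\end{IEEEproof}

For comparison, each outer bound in Corollary~\ref{cor:ell} contains $\{s\le1/2\}$, so its volume is at least $e^{-2}(e/2)^n$ times that of $\Lambda$.

\section{Conclusion}
\label{sec:7}

We have given control-free outer bounds on the Aloha stability region that assume of the exogenous traffic only a strong law of large numbers. They place the region inside $(e/2)\Lambda$ for every $n$. Periodic constructions determine the best traffic-independent bound $\Ls$ up to its boundary for three users, and asymptotically, in equal-rate capacity and in volume, for many users. Several questions are left open here: the exact shape of $\Ls$ for $n\ge4$; the best constant in Corollary~\ref{cor:const}, which lies between $9/8$ and $e/2$; and whether the logarithm in \eqref{eq:log} can be removed when the users have independent, jointly ergodic arrivals.

\end{document}
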